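# Online detection of jump and kink fronts: Minimax rates and a critical smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hüselitz, Li and Munk showed that a jump or a kink in segmented linear regression can be located by a stopping time at the offline rate, up to a logarithm. We ask whether this remains true when the change time $\tau(x)$ varies smoothly with a location $x$ and every location must raise its own alarm. We determine the minimax risk up to constants for every Hölder smoothness $s>0$. Under integrated quadratic loss, a kink front can be located online at the offline rate $n^{-2s/(3s+1)}$, with no logarithm. For a jump front on a circle, the online risk is of order $n^{-2s/(s+1)}+(\log(n)/n)^{5/3}$. It thus matches the offline risk for $s<5$ and is polynomially larger for $s>5$. On an interval, the critical smoothness is $3$. The results cover changes of any order and any $L^p$ loss with $1\le p<\infty$. We also find the exact rate under a constraint on false alarms.

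**Keywords:** Sequential detection, change curve, minimax rate, saturation, stopping time.

**MSC2020 subject classifications:** Primary 62L12, 62C20; secondary 62G08.

## 1 Introduction

An epidemic or a pollutant does not arrive everywhere at once. It advances as a front, and each place needs an alarm when the front reaches it. The excess mortality data studied by Hüselitz, Li and Munk (2025) are an example. Their detector FLOC, run separately on each US state, reports onsets between March and July 2020.

For a single change time, those authors measure a stopping time by its squared distance from the change. The optimal errors are of order $\log(n)/n$ for a jump and $(\log(n)/n)^{1/3}$ for a kink, so deciding online costs only a logarithm.

For a front, two new effects compete. Places that have already been reached give advance warning to their neighbours, which might remove the logarithm. The places reached first get no such warning, whereas an offline estimator can infer their change times from later arrivals nearby. We determine which effect prevails.

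### 1.1 Model and main results

Let $\mathbb X$ be the circle $\mathbb R/\mathbb Z$ or the interval $[0,1]$. At time $i/n$ we observe a location $\xi_i$ and a response

$$X_i=f_-(i/n)+g(\xi_i,i/n)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1a}$$

The $\xi_i$ are uniform on $\mathbb X$, the $\varepsilon_i$ are standard Gaussian, and all are independent. The baseline $f_-$ is an unknown linear function. For fixed $\delta_0\in(0,1/2)$ and $q\ge0$, the unknown measurable function $g$ satisfies

$$g(x,t)=0\ \text{ for } t\le\tau(x),\qquad g(x,t)\ge\delta_0\,(t-\tau(x))^q\ \text{ for } t>\tau(x). \tag{1b}$$

We speak of a *jump* if $q=0$ and of a *kink* if $q=1$. As in Hüselitz et al. (2025), a kink need not be continuous.

The *front* $\tau:\mathbb X\to[\delta_0,1-\delta_0]$ lies in a Hölder class. With $s,L>0$ and $\ell=\lceil s\rceil-1$, we assume

$$|\tau^{(k)}|\le L\ \text{ for } 1\le k\le \ell,\qquad |\tau^{(\ell)}(x)-\tau^{(\ell)}(y)|\le L|x-y|^{s-\ell}. \tag{1c}$$

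Let $\Theta$ be the set of all such $\theta=(f_-,g,\tau)$.

Let $\mathcal F_t$ be generated by the pairs $(\xi_i,X_i)$ with $i/n\le t$. An *online detector* is a jointly measurable random function $\hat\tau:\mathbb X\to[0,1]$ with $\{\hat\tau(x)\le t\}\in\mathcal F_t$ for all $x$ and $t$. For $1\le p<\infty$, the maximal risk is

$$\mathcal R(\hat\tau)=\sup_{\theta\in\Theta}\ \mathbb E_\theta\int_{\mathbb X}|\hat\tau(x)-\tau(x)|^p\,dx .$$

We study three infima of this risk:

- $\mathcal R_n^{\rm off}$ is the infimum over all estimators.
- $\mathcal R_n^{\rm on}$ is the infimum over online detectors.
- $\mathcal R_n^{\zeta}$, for fixed $\zeta>0$, is the infimum over online detectors with $\mathbb P_\theta(\hat\tau(x)<\tau(x))\le n^{-\zeta}$ for all $x$ and $\theta$.

Put $\gamma=2$ for the circle and $\gamma=1$ for the interval, and let

$$\kappa=2q+1,\qquad \lambda_n=\frac{\log n}{n},\qquad \psi_n=\lambda_n^{(\gamma p+1)/(\gamma\kappa+1)}.$$

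We prove the following.

i. The exact orders are $\mathcal R^{\rm off}_n\asymp n^{-ps/(\kappa s+1)}$ and $\mathcal R^{\rm on}_n\asymp n^{-ps/(\kappa s+1)}+\psi_n$ (Theorems 1 and 2).

ii. Online detection costs only a constant factor if $s(p-\kappa)<\gamma p+1$. Otherwise its rate is $\psi_n$, and further smoothness does not help (Corollary 3 and Table 1).

iii. Controlling false alarms brings the logarithm back: $\mathcal R_n^\zeta\asymp\lambda_n^{ps/(\kappa s+1)}+\psi_n$.

**Table 1.** Orders of the minimax quadratic risk ($p=2$).

| | Offline | Online, circle | Online, interval |
|---|---|---|---|
| Jump, $s<3$ | $n^{-2s/(s+1)}$ | $n^{-2s/(s+1)}$ | $n^{-2s/(s+1)}$ |
| Jump, $3\le s<5$ | $n^{-2s/(s+1)}$ | $n^{-2s/(s+1)}$ | $(\log(n)/n)^{3/2}$ |
| Jump, $s\ge5$ | $n^{-2s/(s+1)}$ | $(\log(n)/n)^{5/3}$ | $(\log(n)/n)^{3/2}$ |
| Kink, all $s$ | $n^{-2s/(3s+1)}$ | $n^{-2s/(3s+1)}$ | $n^{-2s/(3s+1)}$ |

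### 1.2 Related work

**Minimax optimality.** The quadratic risk of a stopping time is treated for a mean shift by Korostelev and Korosteleva (2011, Chapter 6), and for jumps and kinks by Hüselitz et al. (2025). The offline counterpart of the latter work is Chen (2021).

Offline, a jump front is the edge of a boundary fragment. The error $n^{-s/(s+1)}$ and the use of local polynomials are classical there (Korostelev and Tsybakov, 1993). We include the offline rates only as a benchmark.

The closest online work known to us is Korostelev and Freidlin (1995). They observe a growing planar domain in noise and find minimax rates of stopping rules for a jump or a kink in its area. Their target is one change time, and the shape of the domain is a nuisance parameter. Our target is the whole curve of change times.

**Propagating changes.** Raghavan and Veeravalli (2010), Zou et al. (2020) and Halme et al. (2022) study quickest detection of events that spread through a sensor network, with one alarm per event. Cai and Wang (2023) estimate the origin of a spreading change offline. Ivanoff and Merzbach (2010) detect a change-set of a planar Poisson process in a Bayesian model. We are not aware of earlier minimax rates for location-wise alarms along a nonparametric front.

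### 1.3 Organization and notation

Section 2 constructs the detector and states its risk bounds. Section 3 gives the lower bounds. Section 4 contains the proofs, and Section 5 discusses limitations.

We write $|E|$ for Lebesgue measure and $\|\cdot\|_I$ for the supremum norm on $I$. Functions on the circle are identified with periodic functions on $\mathbb R$. The constants $c,C$, and those in $\mathcal O$ and $\asymp$, may depend on $p,q,s,L,\delta_0,\zeta$ and on the fixed tuning constants, but not on $n$, $x$ or $\theta$. Throughout, $n$ is sufficiently large.

## 2 A detector with advance warnings

### 2.1 Construction

Like FLOC, the detector works with sums of residuals. Fit a least squares line $\hat f_-$ to the first $n_0=\lfloor\delta_0n\rfloor$ responses. Put $Y_i=X_i-\hat f_-(i/n)$ for $i>n_0$, and $Y_i=0$ otherwise. Fix a location $x$. The window $I(r)=I_x(r)$ is $[x-r,x+r]$, intersected with $[0,1]$ in the interval case.

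**A test for a candidate front.** A test has a radius $r\le1/4$, a number of pieces $m$, a thickness $a$ and a tolerance $b$, where

$$a\le b,\qquad 2Lr^s\le b. \tag{2}$$

Its candidates are the polynomials

$$P(y)=\sum_{k=0}^{\ell}c_k\Big(\frac{y-x}{r}\Big)^k,\qquad c_k\in\frac{b}{\ell+1}\,\mathbb Z .$$

Divide $I(r)$ into $m$ closed intervals of equal length, called pieces. For a piece $Q$ and a continuous function $v\le1$ on $Q$, define a strip sum and a threshold by

$$S(Q,v)=\sum_{i=1}^nY_i\,\mathbb I\big(\xi_i\in Q,\ v(\xi_i)-a<i/n\le v(\xi_i)\big),\qquad \vartheta=\frac{\delta_0\,n\,a^{q+1}|Q|}{8m}.$$

A pair $(P,t)$ with $t\in[0,1]$ *passes* the test if at least $2\ell+1$ pieces $Q$ satisfy

$$P-b\le t\ \text{ on }Q,\qquad S\big(Q,\min(P+3b,t)\big)>\vartheta,\qquad S(Q,P-b)\le\vartheta. \tag{3}$$

On such a piece the data show a signal in the upper strip and none in the lower strip. Passing is an $\mathcal F_t$-measurable event.

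**Levels.** Set

$$h=n^{-1/(\kappa s+1)},\quad \rho=h^s,\quad \nu=\lceil p\rceil+1,\quad m_*=6\ell+4,\quad \Lambda=4(\ell+1),\quad\Lambda_*=\Lambda m_*^\ell,$$

so that $n\rho^\kappa h=1$. For a constant $A\ge1$, let

$$m_j=2^{\nu j},\quad H_j=m_j^4h,\quad B_j=m_j^{4s+\ell+2}\rho,\quad a_j=2^j\rho,\quad r_j=Aj2^{-\kappa j}h .$$

Choose $j_0$ such that $2^j\ge\max(2L,Aj,\Lambda_*+2)$ for all $j\ge j_0$. Let $J$ be the largest $j$ with $m_j\le h^{-\min(s,1)/8}$, and let $J'$ be the largest $j$ with $(\Lambda_*+2)a_j\le\delta_0$. Then $j_0<J<J'$, and both $H_J$ and $B_J$ tend to zero. We use two families of tests.

| Test | Levels | $r$ | $m$ | $a$ | $b$ |
|---|---|---|---|---|---|
| Warning test $j$ | $j_0\le j\le J$ | $H_j$ | $m_j$ | $\rho$ | $m_j^{4s+1}\rho$ |
| Alarm test $j$ | $j_0\le j\le J'$ | $r_j$ | $m_*$ | $a_j$ | $a_j$ |

The choice of $j_0$ ensures (2), as well as

$$r_j\le h,\qquad \Lambda m_j^{\ell}\cdot m_j^{4s+1}\rho\le B_j,\qquad(\Lambda_*+2)a_j\le B_j. \tag{4}$$

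**The detector.** Time runs through the grid $\rho\mathbb Z\cap[0,1]$. At each time, the levels are processed in decreasing order according to three rules.

1. At a level $j\ge J$, a pair $(P,t)$ is *admissible* for a test if $|P|\le2$ on its window. At a level $j<J$, it is admissible if warning $j+1$ has been issued by time $t$, with polynomial $\hat P_{j+1}$, and
$$|P-\hat P_{j+1}|\le2B_{j+1}\ \text{ on the window of the test},\qquad |t-\hat P_{j+1}(x)|\le2B_{j+1}. \tag{5}$$
2. *Warning $j$* is issued at the first time $t$ at which an admissible pair $(P,t)$ passes warning test $j$. We then set $\hat P_j=P$, breaking ties in a fixed order.
3. The *alarm* $\hat\tau_n(x)$ is the first time $t$ at which, for some $j$, an admissible pair $(P,t)$ passes alarm test $j$ and $P(x)+\Lambda_*a_j\le t$. If there is no such time, $\hat\tau_n(x)=1$.

This defines an online detector. Warnings use wide windows and thin strips, so for most $x$ they are all available by time $\tau(x)+3\rho$. Each warning reduces the number of candidates at the next level from a power of $n$ to $2^{\mathcal O(j)}$, which is what removes the logarithm. Localization of this kind is a standard device offline (Le Cam, 1973). The difficulty here is to complete it before the alarm is due.

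### 2.2 Risk bounds

**Theorem 1.** *Assume the model (1a)–(1c).*

*i. If $A$ is sufficiently large, then $\mathcal R(\hat\tau_n)=\mathcal O\big(n^{-ps/(\kappa s+1)}+\psi_n\big)$.*

*ii. $\mathcal R_n^{\rm off}=\mathcal O\big(n^{-ps/(\kappa s+1)}\big)$.*

*iii. For every $\zeta>0$, $\mathcal R_n^{\zeta}=\mathcal O\big(\lambda_n^{ps/(\kappa s+1)}+\psi_n\big)$.*

The proof shows that long delays are likely only near local minima of $\tau$, and that a smooth front cannot have many sharply curved minima.

## 3 Lower risk bounds

All three bounds are of the right order.

**Theorem 2.** *Assume the model (1a)–(1c), and fix $\zeta>0$. There is $c>0$ such that*

$$\mathcal R_n^{\rm off}\ge c\,n^{-ps/(\kappa s+1)},\qquad \mathcal R_n^{\rm on}\ge c\big(n^{-ps/(\kappa s+1)}+\psi_n\big),\qquad\mathcal R_n^{\zeta}\ge c\big(\lambda_n^{ps/(\kappa s+1)}+\psi_n\big).$$

For $q\in\{0,1\}$, the proof uses only signals that are segmented linear in time at every location.

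The term $\psi_n$ comes from the place that the front reaches first. Consider a jump front with a quadratic minimum. A time $d$ after its first arrival, the affected region of space and time has area of order $d^{3/2}$. This region cannot be detected until $nd^{3/2}$ is of order $\log n$. By then a set of locations of length about $d^{1/2}$ has waited a time of order $d$. The quadratic loss is therefore of order $d^{5/2}\asymp\lambda_n^{5/3}$.

**Corollary 3.** *We have $\mathcal R_n^{\rm on}\asymp\mathcal R_n^{\rm off}$ if and only if $s(p-\kappa)<\gamma p+1$. The ratio $\mathcal R_n^{\rm on}/\mathcal R_n^{\rm off}$ is of the order of a positive power of $\log n$ at equality, and it grows polynomially in $n$ if $s(p-\kappa)>\gamma p+1$.*

This follows from Theorems 1 and 2, because $\frac{\gamma p+1}{\gamma\kappa+1}-\frac{ps}{\kappa s+1}$ has the sign of $\gamma p+1-s(p-\kappa)$.

## 4 Proofs

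### 4.1 Properties of a single test

The first $n_0$ responses precede the change. The errors in the coefficients of $\hat f_-$ are therefore centred Gaussian with variance $\mathcal O(1/n)$. Hence the event

$$\mathcal A=\{\|\hat f_--f_-\|_{[0,1]}\le\eta\},\qquad\eta=n^{-1/2}\log n,$$

fails with probability at most $\exp(-c\log^2n)$. Since the loss is at most one, this is negligible in every claim of Theorem 1. Until the end of Section 4.3 we condition on the first $n_0$ observations and assume that $\mathcal A$ holds.

Call a sum $S(Q,v)$ *silent* if $v\le\tau$ on $Q$. Call it *loud* if $\tau\le v-2a$ on a subset of $Q$ of measure at least $|Q|/m$. The sum *errs* if it is silent and exceeds $\vartheta$, or if it is loud and does not exceed $\vartheta$. A pair $(P,t)$ is *error-free* if neither sum in (3) errs on any piece on which $P-b\le t$.

**Lemma 4.** *Suppose that $1/n\le a\le1$ and $128m\eta\le\delta_0a^q$. Then a given sum errs with probability at most $\exp(-c_0na^\kappa r/m^3)$, where $c_0=\delta_0^2/512$.*

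*Proof.* Put $\mu=\delta_0a^q$, $u=\mu/(32m)$ and $N=2na|Q|$. Then $\vartheta=2Nu$ and $\eta\le u/4$, so that $e^{u^2/2+u\eta}\le1+u^2$.

Let $Z_i$ be the indicator in the definition of $S=S(Q,v)$. A time interval of length $a$ contains at most $2na$ sampling times, so $\sum_i\mathbb EZ_i\le N$.

If the sum is silent, then $\mathbb Ee^{uY_iZ_i}\le1+u^2\mathbb EZ_i$. By independence and Markov's inequality,

$$\mathbb P(S>\vartheta)\le e^{Nu^2-u\vartheta}=e^{-Nu^2}.$$

If the sum is loud, put $Z_i'=Z_i\,\mathbb I(\tau(\xi_i)\le v(\xi_i)-2a)$. Then $\sum_i\mathbb EZ_i'\ge\lfloor na\rfloor|Q|/m\ge N/(4m)$. When $Z_i'=1$, we have $i>n_0$ and $g(\xi_i,i/n)\ge\mu$. Since $g\ge0$ everywhere and $e^{-u\mu}\le1-u\mu/2$,

$$\mathbb Ee^{-uY_iZ_i}\le1+u^2\,\mathbb EZ_i-\tfrac12u\mu\,\mathbb EZ_i'.$$

Consequently

$$\mathbb P(S\le\vartheta)\le\exp\Big(u\vartheta+Nu^2-\frac{u\mu N}{8m}\Big)=e^{-Nu^2}.$$

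Finally, $|Q|\ge r/m$ gives $Nu^2\ge c_0na^\kappa r/m^3$. ∎

Let $T$ be the Taylor polynomial of $\tau$ at $x$ of degree $\ell$. By (1c) and (2), $\|T-\tau\|_{I(r)}\le b/2$. Rounding its coefficients gives a candidate $P^*$ with $\|P^*-\tau\|_{I(r)}\le b$.

**Lemma 5.** *Consider a test satisfying (2).*

*i. If $(P,t)$ is error-free and passes, then $\|P-\tau\|_{I(r)}\le\Lambda m^\ell b$.*

*ii. If $(P^*,t)$ is error-free and $G=\{y\in I(r):\tau(y)\le t-2a\}$ has measure at least $(3\ell+2)|I(r)|/m$, then $(P^*,t)$ passes.*

*Proof.* i. Let $Q$ satisfy (3). The upper sum is not silent, so $\tau<P+3b$ somewhere on $Q$. The lower sum is not loud, so $\tau>P-b-2a\ge P-3b$ somewhere on $Q$. By continuity, $|\tau-P|\le3b$ at some point of $Q$.

Taking every second one of $2\ell+1$ such pieces, we obtain $\ell+1$ points at mutual distance at least $|I(r)|/m$ at which $|P-T|\le7b/2$. The Lagrange basis polynomials of these points are bounded by $m^\ell$ on $I(r)$. Hence

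$$\|P-\tau\|_{I(r)}\le\tfrac72(\ell+1)m^\ell b+\tfrac12b\le\Lambda m^\ell b.$$

ii. The pieces with $|G\cap Q|<|Q|/m$ together contain a part of $G$ of measure at most $|I(r)|/m$. So at least $3\ell+1$ pieces have $|G\cap Q|\ge|Q|/m$.

Each of these pieces contains a point where $P^*-b<t$. If it also contains a point where $P^*-b>t$, then the nonzero polynomial $P^*-b-t$ has a root in its interior. This happens for at most $\ell$ pieces. At least $2\ell+1$ pieces remain, and $P^*-b\le t$ on each of them.

On these pieces the lower sum is silent, because $P^*-b\le\tau$. The upper sum is loud, because $\tau\le\min(P^*+3b,t)-2a$ on $G$. As neither sum errs, (3) holds. ∎

### 4.2 Locations with little advance information

The hypothesis of Lemma 5.ii can fail at locations that are reached before most of their neighbours. We bound the measure of two such sets:

$$W(r,m)=\Big\{x:\ |\{y\in I_x(r):\tau(y)\le\tau(x)\}|<\frac{3\ell+2}{m}|I_x(r)|\Big\},$$

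$$V(a,r)=\Big\{x:\ |\{y\in I_x(r):\tau(y)\le\tau(x)+a\}|<\frac12|I_x(r)|\Big\}.$$

**Lemma 6.** *For $r\le1/4$, we have $|W(r,m)|\le4(3\ell+2)/m$.*

*Proof.* Split $\mathbb X$ into at most $2/r$ intervals of length at most $r$, and let $E$ be the part of $W(r,m)$ in one of them. For $x\in E$ we have $E\subset I_x(r)$, so

$$|\{y\in E:\tau(y)\le\tau(x)\}|\le2r(3\ell+2)/m.$$

Take $x$ to maximize $\tau$ on $E$, or pass to the limit along a maximizing sequence. This gives $|E|\le2r(3\ell+2)/m$. Now sum over the intervals. ∎

**Lemma 7.** *Let $h$ be any number in $[n^{-1},(\log n)^{-2}]$, and put $a_j=2^jh^s$. Let $j$ range over a set of positive integers for which $a_j\le1$ and the radii $r_j\le1/4$ satisfy*

$$2Lr_j^s\le a_j,\qquad r_j\le Cj2^{-\kappa j}h,\qquad r_j\le C\lambda_na_j^{-\kappa}. \tag{6}$$

*Then $\sum_ja_j^p\,|V(a_j,r_j)|=\mathcal O(h^{ps}+\psi_n)$.*

*Proof.* Let $V_j^\circ$ consist of those $x\in V(a_j,r_j)$ whose window is the whole of $[x-r_j,x+r_j]$. For such $x$, each half of the window contains a point where $\tau>\tau(x)+a_j$.

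If $s\le2$, the Taylor polynomial $T$ is affine, so $T\le\tau(x)$ on one half of the window. On that half $\tau\le\tau(x)+a_j/2$. Hence $V_j^\circ$ is empty. In the next three steps we assume $s>2$.

**Counting valleys.** Consider $\tau$ on $[0,1]$ in the interval case. In the circle case consider it on $[-1,2]$, with $x\in[0,1)$. A *valley* is a connected component $O$ of $\{\tau'>0\}$ whose left endpoint $z_O$ is a zero of $\tau'$. Its curvature is $K_O=\sup_O|\tau''|\le L$.

Let $x\in V_j^\circ$. The mean value theorem gives points $z_-<x<z_+$ in the window with $\tau'(z_-)<0$ and $\tau'(z_+)>a_j/r_j$. The component containing $z_+$ is then a valley with $z_O\in(z_-,z_+)$ and $K_O\ge a_j/(2r_j^2)$. Since $|x-z_O|\le r_j$,

$$|V_j^\circ|\le2r_j\cdot\#\{O:K_O\ge a_j/(2r_j^2)\}. \tag{7}$$

We claim that

$$\sum_OK_O^{1/(s-2)}\le4\ell L^{1/(s-2)}. \tag{8}$$

This is an elementary relative of the higher order Glaeser inequalities of Ghisi and Gobbino (2013). To prove it, take finitely many valleys $O_1,\dots,O_M$ with left endpoints $z_1<\dots<z_M$.

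For $i\le M-\ell$, the interval $[z_i,z_{i+\ell}]$ contains $O_i$ and at least $\ell+1$ zeros of $\tau'$. Let $\Delta_i$ be its length. By Rolle's theorem, each of $\tau'',\dots,\tau^{(\ell)}$ vanishes somewhere in this interval. Thus $|\tau^{(\ell)}|\le L\Delta_i^{s-\ell}$ there, and repeated integration gives $K_{O_i}\le L\Delta_i^{s-2}$. We have $\sum_i\Delta_i\le3\ell$, and each of the at most $\ell$ remaining valleys has curvature at most $L$. This proves (8).

Put $\omega=(p-\kappa)/(2\kappa+1)$.

**The case $\omega<1/(s-2)$.** By (7), (8) and the second bound in (6),

$$a_j^p|V_j^\circ|\le Ca_j^pr_j\Big(\frac{r_j^2}{a_j}\Big)^{1/(s-2)}\le Ch^{ps}\,j^{s/(s-2)}\,2^{-j(2\kappa+1)\left(\frac1{s-2}-\omega\right)}.$$

The sum over $j$ is $\mathcal O(h^{ps})$.

**The case $\omega\ge1/(s-2)$.** Here $p>\kappa$. By the third bound in (6), a valley $O$ is counted in (7) only if $a_j^{2\kappa+1}\le CK_O\lambda_n^2$. It then contributes $2a_j^pr_j\le C\lambda_na_j^{p-\kappa}$. Summing this geometric sequence for each valley gives

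$$\sum_ja_j^p|V_j^\circ|\le C\lambda_n^{1+2\omega}\sum_OK_O^\omega\le C\lambda_n^{(2p+1)/(2\kappa+1)}\le C\psi_n .$$

The second inequality uses (8) and $K_O\le L$. The third uses $(2p+1)/(2\kappa+1)\ge(p+1)/(\kappa+1)$, which holds for $p>\kappa$.

**Endpoints.** It remains to treat, on the interval and for any $s$, the set $V(a_j,r_j)\setminus V_j^\circ$. It has measure at most $2r_j$. For $s\le1$ it is empty, by the first bound in (6). For $s>1$ it is empty unless $a_j<Lr_j$.

If $p\le\kappa$, we use $j=\mathcal O(\log n)$ to obtain

$$\sum_ja_j^pr_j\le Ch^{ps+1}\log^2n=\mathcal O(h^{ps}).$$

If $p>\kappa$, then $a_j<Lr_j$ implies $a_j^{\kappa+1}\le C\lambda_n$. The sum of $a_j^pr_j\le C\lambda_na_j^{p-\kappa}$ over these $j$ is at most $C\lambda_n^{(p+1)/(\kappa+1)}=C\psi_n$. ∎

### 4.3 Proof of Theorem 1

Lemma 4 applies to all our tests. Indeed, $1/n\le\rho\le a\le1$, $m\le h^{-1/8}$ and $\rho^q=(nh\rho)^{-1/2}\ge(nh)^{-1/2}$. Hence $a^q/m\ge n^{-1/2}h^{-3/8}$, which is of larger order than $\eta$.

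**Good events.** Fix $x$ and $\theta$. We attach a deterministic list of pairs to each test, with times in the grid. At levels $j\ge J$, the list contains all admissible pairs. At levels $j<J$, it contains the pairs with $|P-\tau|\le3B_{j+1}$ on the window and $|t-\tau(x)|\le3B_{j+1}$.

All norms on the polynomials of degree at most $\ell$ are equivalent, and $b\ge\rho$. So a list has at most $C(B_{j+1}/\rho)^{\ell+2}$ elements if $j<J$, and at most $C\rho^{-(\ell+2)}$ elements if $j\ge J$. Since $m_{J+1}>h^{-\min(s,1)/8}$, both numbers are at most $C2^{C_1j}$, where $C_1$ depends only on $s$ and $p$.

Let $\mathcal E_j$ be the event that all listed pairs at all levels $k\ge j$ are error-free. These events increase with $j$. The quantity $na^\kappa r/m^3$ equals $m_k$ for warning test $k$ and $Ak/m_*^3$ for alarm test $k$. Lemma 4 and a union bound give

$$\mathbb P(\mathcal E_j^c)\le C\sum_{k\ge j}2^{C_1k}\big(m_ke^{-c_0m_k}+e^{-c_0Ak/m_*^3}\big)\le C2^{-Dj}. \tag{9}$$

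Here $D$ can be any prescribed constant, provided that $A$ is large enough. We choose $D\ge p\nu(4s+\ell+2)+1$ so large that $2^{-DJ}=\mathcal O(\rho^p)$.

On $\mathcal E_j$, every admissible pair at a level $k\ge j$ is listed, and every issued warning $k\ge j$ satisfies

$$\|\hat P_k-\tau\|_{I(H_k)}\le B_k. \tag{10}$$

This follows by downward induction. At levels $k\ge J$, admissible pairs are listed by definition. If they are listed at a level $k\le J$, then Lemma 5.i and (4) give (10). Both windows of level $k-1$ lie in $I(H_k)$, so (5) and (10) show that admissible pairs are listed at level $k-1$.

**Early alarms.** Let $j_0\le j\le J$, and suppose that $\mathcal E_j$ holds. If the alarm is raised at time $t$ by a level $k\ge j$, then Lemma 5.i gives $\tau(x)\le P(x)+\Lambda_*a_k\le t$.

If it is raised by a level $k<j$, then warnings $k+1,\dots,J$ have all been issued. Adding the inequalities (5) along this chain and using (10), we get

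$$|t-\tau(x)|\le B_j+2\sum_{i=k+1}^jB_i\le5B_j .$$

Thus $\hat\tau_n(x)\ge\tau(x)-5B_j$ on $\mathcal E_j$, and (9) yields

$$\mathbb E\big(\tau(x)-\hat\tau_n(x)\big)_+^p\le(5B_{j_0})^p+\sum_{j=j_0}^{J-1}(5B_{j+1})^p\,\mathbb P(\mathcal E_j^c)+\mathbb P(\mathcal E_J^c)=\mathcal O(\rho^p). \tag{11}$$

**Late alarms.** Write $W_k=W(H_k,m_k)$ and $V_k=V(a_k,r_k)$. Let $j_0\le j\le J'$. Suppose that $x\notin V_j$ and that $x\notin W_k$ for $j<k\le J$. We claim that

$$\hat\tau_n(x)\le\tau(x)+(\Lambda_*+2)a_j\qquad\text{on }\mathcal E_j. \tag{12}$$

Let $t_0$ be the first grid time not below $\tau(x)+2\rho$. Let $t_1$ be the first grid time not below $\tau(x)+(\Lambda_*+1)a_j$. Then $t_0\le t_1\le\tau(x)+(\Lambda_*+2)a_j\le1$.

We first show, by downward induction, that each warning $k$ with $j<k\le J$ is issued by time $t_0$. The pair $(P^*,t_0)$ of warning test $k$ is admissible. For $k=J$, this is because $|P^*|\le1+B_J\le2$. For $k<J$, it follows from the induction hypothesis and (10), because $|P^*-\tau|\le B_{k+1}$ on the window and $t_0-\tau(x)\le3\rho\le B_{k+1}$. The pair is therefore listed and error-free. Since $x\notin W_k$ and $\tau(x)\le t_0-2\rho$, it passes by Lemma 5.ii.

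In the same way, using (4), the pair $(P^*,t_1)$ of alarm test $j$ is admissible and error-free. It passes by Lemma 5.ii, because $x\notin V_j$, $\tau(x)+a_j\le t_1-2a_j$ and $(3\ell+2)/m_*=1/2$. Finally, $P^*(x)+\Lambda_*a_j\le t_1$. This proves (12).

The set $V_{J'}$ is empty, since $a_{J'}\ge c$ while $r_{J'}\le h\to0$. We may therefore define $j(x)$ as the smallest $j\in[j_0,J']$ such that $x\notin V_k$ for $j\le k\le J'$ and $x\notin W_k$ for $j<k\le J$. Then (12) holds for every $j\in[j(x),J']$. By (9),

$$\mathbb E\big(\hat\tau_n(x)-\tau(x)\big)_+^p\le Ca_{j(x)}^p+C\sum_{j=j(x)}^{J'-1}a_{j+1}^p\,\mathbb P(\mathcal E_j^c)+\mathbb P(\mathcal E_{J'}^c)\le Ca_{j(x)}^p .$$

If $j(x)=j>j_0$, then either $x\in V_{j-1}$, or $j\le J$ and $x\in W_j$. Hence

$$\int_{\mathbb X}a_{j(x)}^p\,dx\le a_{j_0}^p+\sum_{j=j_0}^{J}a_j^p|W_j|+2^p\sum_{j=j_0}^{J'}a_j^p|V_j|.$$

The first sum is $\mathcal O(\rho^p)$ by Lemma 6, since $m_j\ge2^{(p+1)j}$. The second is $\mathcal O(\rho^p+\psi_n)$ by Lemma 7, which applies because $r_j=Aj/(na_j^\kappa)$ and $J'=\mathcal O(\log n)$. Together with (11), this proves part i.

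**The offline bound.** Run only the warning tests, at the single time $t=1$. Drop the condition on $t$ from (5) and from the lists. Output $\hat P_k(x)$ for the lowest warning $k$ that is issued, truncated to $[0,1]$. Output $1$ if no warning is issued.

The bounds (9) and (10) remain valid. The hypothesis on $G$ in Lemma 5.ii now always holds, since $\tau\le1-2\rho$ and $m_k\ge3\ell+2$. So on $\mathcal E_j$ the warnings $J,\dots,j$ are issued, and the chain argument above puts the output within $5B_j$ of $\tau(x)$. The summation in (11) proves part ii.

**Control of false alarms.** Redefine $h=\lambda_n^{1/(\kappa s+1)}$, $\rho=h^s$, $a_j=2^j\rho$ and $r_j=A2^{-\kappa j}h$, with $j_0$ and $J'$ defined as before. Use only the alarm tests, and declare every pair with $|P|\le2$ on the window admissible.

Lemma 4 still applies, and now $na_j^\kappa r_j=A\log n$. There are at most $n^{\ell+3}$ sums in total. For large $A$, the probability that $\mathcal A$ fails or that some sum errs is therefore at most $n^{-\max(\zeta,p)}$.

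Outside this event, Lemma 5.i gives $\hat\tau_n(x)\ge\tau(x)$. Lemma 5.ii gives $\hat\tau_n(x)\le\tau(x)+(\Lambda_*+2)a_j$ for every $j\in[j_0,J']$ with $x\notin V_j$, and $V_{J'}$ is again empty. The risk is thus at most

$$C\rho^p+C\sum_ja_j^p|V_j|+n^{-p}.$$

By Lemma 7 this is $\mathcal O(\rho^p+\psi_n)$, which proves part iii. ∎

### 4.4 Proof of Theorem 2

Take $f_-=0$. For two signals $g$ and $g'$, the Kullback–Leibler divergence between the corresponding laws on $\mathcal F_t$ is

$$\frac12\sum_{i\le nt}\int_{\mathbb X}(g-g')^2(y,i/n)\,dy .$$

We use the following standard consequence of the data processing inequality. For any event $\mathcal B$,

$$\mathbb P(\mathcal B)\,\log\frac1{\mathbb P'(\mathcal B)}\le \mathrm{KL}(\mathbb P,\mathbb P')+\log2. \tag{13}$$

Since $\mathcal R_n^\zeta\ge\mathcal R_n^{\rm on}\ge\mathcal R_n^{\rm off}$, it suffices to establish one term for each of the three risks.

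**The offline term.** This is Assouad's argument (see Tsybakov, 2009). Choose a smooth function $\varphi$, supported in $(-1/2,1/2)$, with $0\le\varphi\le1/2-\delta_0$ and $\varphi(0)>0$. After multiplying $\varphi$ by a small constant, every front

$$\tau_e(y)=\frac12+\sum_ke_kH^s\varphi\Big(\frac{y-x_k}{H}\Big),\qquad e_k\in\{0,1\},$$

satisfies (1c), whenever $H\le1$ and the centres $x_k$ are at mutual distance at least $H$. Pair this front with the signal $g_e(y,t)=\delta_0(t-1/2)^q$ for $t>\tau_e(y)$, and $g_e(y,t)=0$ otherwise. Then (1b) holds. If $nH^s\ge1$ and $e,e'$ differ in one coordinate, then

$$\mathrm{KL}(\mathbb P_e,\mathbb P_{e'})\le\tfrac12H(nH^s+1)\,\delta_0^2H^{2qs}\le\tfrac14nH^{\kappa s+1}. \tag{14}$$

Take $H=n^{-1/(\kappa s+1)}$ and $x_k=(k-1/2)H$ for $1\le k\le\lfloor1/H\rfloor$. By Pinsker's inequality, neighbouring laws are at total variation distance at most $1/2$. For $x$ in the support of the $k$-th bump, pair the vectors $e$ that differ only in coordinate $k$. The two-point bound shows that the average over $e$ of $\mathbb E_e|\hat\tau(x)-\tau_e(x)|^p$ is at least

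$$\frac14\Big(\frac{H^s}{2}\,\varphi\Big(\frac{x-x_k}{H}\Big)\Big)^p .$$

Integrating over $x$ gives $\mathcal R_n^{\rm off}\ge cH^{ps}$.

**The online term.** We shift a fixed front through many starting times, as Korostelev and Korosteleva (2011) and Hüselitz et al. (2025) do for a single change time.

Let $w(x)=c_1\sin^2(\pi x)$ on the circle, and $w(x)=c_1x$ on the interval. Choose $c_1>0$ so small that $t+w$ is a valid front for every $t\in[\delta_0,1/2]$. Note that $|\{w\le u\}|\asymp u^{1/\gamma}$ for $0<u\le c_1$. For a small constant $c_2>0$, put

$$d=(c_2\lambda_n)^{\gamma/(\gamma\kappa+1)},\qquad M=\Big\lfloor\frac{1/2-\delta_0}{3d}\Big\rfloor,\qquad t_j=\delta_0+3jd,\qquad\tau_j=t_j+w,$$

for $1\le j\le M$. Let $\mathbb P_j$ be the law with front $\tau_j$ and equality in (1b). Let $\mathbb P_0$ be the law with $g=0$.

Up to time $t_j+2d$, the signal under $\mathbb P_j$ is at most $(2d)^q$. It is confined to the locations $\{w\le2d\}$ and to at most $2nd+1\le3nd$ sampling times. On $\mathcal F_{t_j+2d}$ we therefore have

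$$\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le Cnd^{\kappa+1/\gamma}=Cc_2\log n,$$

with $C$ independent of $c_2$.

Let $\hat\tau$ be an online detector, and fix $x$ with $w(x)\le d$. The events $\mathcal B_j=\{|\hat\tau(x)-\tau_j(x)|\le d\}$ are disjoint. Hence $\mathbb P_0(\mathcal B_j)\le2/M$ for at least half of the indices $j$. Since $\hat\tau(x)$ is a stopping time, $\mathcal B_j\in\mathcal F_{t_j+2d}$. For these indices, (13) gives

$$\mathbb P_j(\mathcal B_j)\le\frac{Cc_2\log n+\log2}{\log(M/2)}\le\frac12 .$$

The last step holds for small $c_2$, because $\log M/\log n\to\gamma/(\gamma\kappa+1)$. Thus

$$\frac1M\sum_{j=1}^M\mathbb E_j|\hat\tau(x)-\tau_j(x)|^p\ge\frac{d^p}{4}.$$

Integrating over $\{w\le d\}$ gives $\mathcal R_n^{\rm on}\ge cd^{p+1/\gamma}\ge c\psi_n$.

**The false alarm term.** Let $\hat\tau$ obey the false alarm constraint, and put $H=(\zeta\lambda_n)^{1/(\kappa s+1)}$. Fix $x$. We compare the flat front $1/2$ with the front that has a single bump of width $H$ centred at $x$, using the signals $g_e$ defined above.

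Under the second front, the event $\mathcal B=\{\hat\tau(x)<1/2+H^s\varphi(0)\}$ is a false alarm, so its probability is at most $n^{-\zeta}$. By (13) and (14), its probability under the flat front is at most

$$\frac14+\frac{\log2}{\zeta\log n}\le\frac12.$$

This holds for every $x$. The risk at the flat front is therefore at least $\frac12(H^s\varphi(0))^p\ge c\lambda_n^{ps/(\kappa s+1)}$. ∎

## 5 Discussion

For a single change time, deciding online costs a logarithm for jumps and kinks alike. For a front under quadratic loss, the two types behave differently. A kink front costs only a constant factor. A jump front costs a constant factor below the critical smoothness, and a power of $n$ above it.

The difference lies in the comparison of $p$ with $\kappa$. A delay $d$ on a set of length $r$ yields information of order $nd^\kappa r$ and loss of order $d^pr$. At the threshold of detection, the loss is therefore about $\lambda_nd^{p-\kappa}$. Long delays on small sets can dominate only if $p>\kappa$, and for $p=2$ this holds for jumps but not for kinks.

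The detector is designed to establish rates, and we have not tested it numerically. It uses the constants of the model, including $s$, and it assumes that the direction of the change is known. It does not have the constant time and memory cost of FLOC. The offline lower bound for kinks uses changes accompanied by a vanishing jump, as in Chen (2021). We do not treat the smaller model in which every kink is known to be continuous and exactly linear.

Higher-dimensional location spaces remain open. On a torus of dimension $k$, the calculation after Theorem 2 suggests the critical smoothness $k+4$ for jumps under quadratic loss. A matching upper bound would need a replacement for Lemma 7 that handles long, curved valleys.

## References

Cai, H. and Wang, T. (2023). SpreadDetect: Detection of spreading change in a network over time. arXiv:2306.10475.

Chen, Y. (2021). Jump or kink: On super-efficiency in segmented linear regression breakpoint estimation. *Biometrika* 108, 215–222.

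Ghisi, M. and Gobbino, M. (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)* 12, 1001–1021.

Halme, T., Nitzan, E. and Koivunen, V. (2022). Bayesian quickest detection of propagating spatial events. *IEEE Trans. Signal Process.* 70. arXiv:2104.04335.

Hüselitz, A., Li, H. and Munk, A. (2025). Online jump and kink detection in segmented linear regression: Statistical optimality meets computational efficiency. arXiv:2503.05270.

Ivanoff, B. G. and Merzbach, E. (2010). Optimal detection of a change-set in a spatial Poisson process. *Ann. Appl. Probab.* 20, 640–659.

Korostelev, A. P. and Freidlin, M. I. (1995). Image processing for plane domains: Change-point problems for the domain's area. *Problems Inform. Transmission* 31, 27–45.

Korostelev, A. and Korosteleva, O. (2011). *Mathematical Statistics: Asymptotic Minimax Theory.* American Mathematical Society.

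Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Raghavan, V. and Veeravalli, V. V. (2010). Quickest change detection of a Markov process across a sensor array. *IEEE Trans. Inform. Theory* 56. arXiv:0812.3742.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Zou, S., Veeravalli, V. V., Li, J. and Towsley, D. (2020). Quickest detection of dynamic events in networks. *IEEE Trans. Inform. Theory* 66. arXiv:1807.06143.
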